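# The Unmodified BFGS Method for Noisy Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical BFGS update with a Wolfe line search is analyzed when function values and gradients carry arbitrary bounded errors. No update is skipped, damped or computed over a lengthened interval. The objective is convex with a Lipschitz gradient. A new identity for the update shows that the search directions can deteriorate only polynomially. With a monotone search and a bounded level set, errors that are polynomially small in the target accuracy are therefore tolerated. For strongly convex functions the gradient is reduced to order $\nu\ln(1/\nu)$, where $\nu$ is the error level, and an example shows that this order is sharp. A suitable nonmonotone search removes the logarithm. If the function is strongly convex and twice continuously differentiable and the errors are small enough, a nonmonotone search reaches the noise level up to a constant independent of dimension, conditioning and initial matrix. It does so in $o(\ln(1/\nu))$ iterations and uses no information about the errors.

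**Key words.** BFGS method, nonmonotone line search, noisy function, inexact gradient, global convergence

**AMS subject classification.** 90C53, 90C56, 65K05

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and its gradient $g$ is Lipschitz continuous with constant $L$. Only measurements $F$ and $\hat g$ are available, and they satisfy

$$|F(x)-f(x)|\le\Delta,\qquad \|\hat g(x)-g(x)\|\le\varepsilon. \tag{2}$$

This includes the derivative-free case, in which $\hat g$ is formed from differences of $F$.

Krejić, Lužanin, Nikolovski and Stojkovska [10] proposed nonmonotone line searches for noisy problems. In their experiments the most reliable direction was the ordinary BFGS direction built from noisy centered differences, and the nonmonotone rules did better than the monotone one. Their theory does not explain either observation. It takes the quality of the directions as a hypothesis, and it needs the noise to vanish faster than the step size. Two questions remain. Does the BFGS update itself withstand persistent errors? And what does nonmonotonicity contribute?

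The difficulty is that a gradient difference has an error of up to $2\varepsilon$, however short the step is. A single direction that is almost orthogonal to the gradient may thus stop the line search or corrupt the matrix. The global theory of Powell [13] and of Byrd and Nocedal [4], including its nonasymptotic form in [9], controls the directions on average. For an individual iteration it allows the inverse Hessian approximation $H_k$ to be exponentially large in $k$.

The global results for persistent errors that we know of avoid this difficulty by changing the method. Xie, Byrd and Nocedal [15] and Shi, Xie, Byrd and Nocedal [14] compute the gradient difference over a lengthened interval chosen with knowledge of $\varepsilon$. For strongly convex functions they prove convergence to a neighborhood whose radius depends on the initial matrix. Irwin and Haber [8] penalize the secant equation instead of imposing it. Berahas, Byrd and Nocedal [1] add noise estimation and a recovery procedure, and analyze gradient-type steps. Line searches with inexact data are treated more generally in [2, 3]. The results of Dennis and Walker [6] and of Choi and Kelley [5] on quasi-Newton updates with errors are local.

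Here the update is left as it is. Let $f^*$ be the optimal value. In the strongly convex case let $\mu$ be the modulus and $\kappa=L/\mu$. We prove the following.

1. **Monotone search.** Put $\nu=\varepsilon+\sqrt{L\Delta}$. If $f$ is strongly convex and, for simplicity, $H_0=I/L$, some iterate satisfies
$$\|g(x_k)\|=O\big(\kappa^{7/4}\,\nu\ln(2+L(f(x_0)-f^*)/\nu^2)\big).$$
If $f$ is only convex, with a bounded level set, polynomially small errors are tolerated (Theorem 3.4). The logarithm cannot be removed, even for $n=3$ and $\kappa\le4$ (Theorem 4.1).

2. **Nonmonotone search.** If $f$ is strongly convex and the permitted increase is a constant matched to the errors, the method reaches $f(x_k)-f^*=O(\kappa\Delta+\kappa^2\varepsilon^2/\mu)$ from every initial matrix (Corollary 3.8).

3. **Nonmonotone search with unknown errors.** Let $f$ be strongly convex and $C^2$. Let the permitted increases be summable and decay at most geometrically. For all sufficiently small errors the method reaches $f(x_k)-f^*\le C(\Delta+\varepsilon_*^2)$ in a sublogarithmic number of iterations (Theorem 3.10). Here $\varepsilon_*$ bounds the gradient error in the norm of the inverse Hessian at the solution, and $C$ depends only on the two line search constants.

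The first result rests on an identity for the BFGS update (Theorem 3.1) that appears to be new. It also shows that, with exact data and strongly convex $f$, the condition number of $H_k$ is $O(k^2)$, and this order is attained. The other two results rest on a dichotomy created by nonmonotonicity. A step obtained by backtracking is long, so the error in its gradient difference is harmless. For any other step, the negative term of the update absorbs the error.

Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives the example that separates the two line search rules.

## 2 Model algorithm

Fix $0<c_1<1/2$, $c_1<c_2<1$ and a sequence $\eta_k\ge0$. Let $F_k$ and $\hat g_k$ be the stored measurements at $x_k$, and let $g_k=g(x_k)$. A step size $\alpha$ is acceptable if

$$F(x_k+\alpha d_k)\le F_k+\eta_k+c_1\alpha\,\hat g_k^Td_k, \tag{3}$$

$$\hat g(x_k+\alpha d_k)^Td_k\ge c_2\,\hat g_k^Td_k. \tag{4}$$

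For $\eta_k\equiv0$ these are the Wolfe conditions, and we call the search monotone. The relaxation by $\eta_k>0$ is due to Li and Fukushima [12]. The step is found by the usual doubling and bisection, as in [11].

**Model algorithm.** Given $x_0$ and a symmetric positive definite $H_0$, measure $F_0$ and $\hat g_0$ and set $k=0$.

**Step 1.** If $\hat g_k=0$, stop. Otherwise set $d_k=-H_k\hat g_k$, $\alpha_{\rm lo}=0$, $\alpha_{\rm hi}=\infty$ and $\alpha=1$.

**Step 2.** If (3) and (4) hold, set $\alpha_k=\alpha$ and go to Step 3. If (3) fails, set $\alpha_{\rm hi}=\alpha$. If only (4) fails, set $\alpha_{\rm lo}=\alpha$. Repeat Step 2 with $\alpha=2\alpha_{\rm lo}$ if $\alpha_{\rm hi}=\infty$, and with $\alpha=(\alpha_{\rm lo}+\alpha_{\rm hi})/2$ otherwise.

**Step 3.** Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$. Store the measurements of the accepted trial as $F_{k+1}$ and $\hat g_{k+1}$, and set $y_k=\hat g_{k+1}-\hat g_k$.

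**Step 4.** Set
$$H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{y_ks_k^T}{y_k^Ts_k}, \tag{5}$$
increase $k$ and return to Step 1.

If Step 2 does not terminate, we say that the method breaks down at $x_k$. The convergence theorems below assert that a good iterate is generated before any breakdown. They count iterations, not trial steps.

The choices $\eta_k=0$ and $\eta_k>0$ correspond to the rules LS1 and LS2 of [10]. That paper uses a different forcing term and skips updates instead of imposing (4). It also considers reference values of max and average type. These variants are not analyzed here.

We use the notation

$$q_k=\hat g_k^TH_k\hat g_k,\qquad p_k=d_k/q_k,\qquad u_k=\alpha_kq_k,\qquad t_k=y_k^Tp_k.$$

Then

$$\hat g_k^Tp_k=-1,\quad s_k=u_kp_k,\quad y_k^Ts_k=t_ku_k,\quad t_k=1+\hat g_{k+1}^Tp_k\ge1-c_2. \tag{6}$$

In particular all $H_k$ are positive definite. The number $1/\|p_k\|$ is the measured rate of descent along $d_k$ per unit length. The matrices $B_k=H_k^{-1}$ satisfy the standard relations

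$$B_{k+1}=B_k-\frac{\hat g_k\hat g_k^T}{q_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad \det B_{k+1}=\frac{t_k}{\alpha_k}\det B_k. \tag{7}$$

## 3 Convergence analysis

The first two assumptions are in force throughout. The third is used only where stated.

**A1** The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$.

**A2** Every measurement satisfies (2). The errors are otherwise arbitrary and may depend on the history of the run.

**A3** The function $f$ is $\mu$-strongly convex with $\mu>0$, and $\kappa=L/\mu$.

By A1, the exact difference $\bar y_k=g_{k+1}-g_k$ satisfies

$$\|\bar y_k\|^2\le L\,\bar y_k^Ts_k,\qquad \|\bar y_k\|^2\le2L\big(f(x_{k+1})-f(x_k)-g_k^Ts_k\big). \tag{8}$$

The letter $C$ denotes sufficiently large constants that depend only on $c_1$ and $c_2$. When one iteration is considered, we drop the index $k$ and write $+$ for $k+1$.

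We start with an algebraic identity, which uses no property of $f$ or of the errors. Put

$$N_k=H_k-q_kp_kp_k^T.$$

This matrix is positive semidefinite by the Cauchy–Schwarz inequality, and $N_k\hat g_k=0$. For exact line searches, the fact that $N_k$ grows only additively can be deduced from Dixon's equivalence of the BFGS and DFP methods [7]. The identity below holds for all steps.

**Theorem 3.1.** *With $p_{-1}=0$, every generated iterate satisfies*

$$N_k+\sum_{j=0}^kq_j(p_j-p_{j-1})(p_j-p_{j-1})^T=H_0+\sum_{j=0}^{k-1}t_ju_j\,p_jp_j^T, \tag{9}$$

*provided $\hat g_k\neq0$. Consequently,*

$$\|p_k\|^2\le\Big(\sum_{j=0}^k\frac1{q_j}\Big)\Big(\|H_0\|+\sum_{j=0}^{k-1}t_ju_j\|p_j\|^2\Big). \tag{10}$$

*Proof.* For $k=0$, (9) is the definition of $N_0$. It remains to prove

$$N_++q_+(p_+-p)(p_+-p)^T=N+tu\,pp^T. \tag{11}$$

Let $U=I+\hat g_+p^T$. Since $q_+p_+=-H_+\hat g_+$, the left side of (11) equals

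$$H_++H_+\hat g_+p^T+p\,\hat g_+^TH_++q_+pp^T=U^TH_+U.$$

By (6), $V=I-yp^T/t$ and $V^Tp=0$. Hence

$$H_+=V^TNV+(u/t)\,pp^T. \tag{12}$$

Also by (6), $U^Tp=tp$, and therefore $VU=U-yp^T=I+\hat gp^T$. Using $N\hat g=0$ we obtain $U^TH_+U=N+tu\,pp^T$, which is (11).

For a unit vector $w$, the Cauchy–Schwarz inequality gives

$$(w^Tp_k)^2\le\Big(\sum_{j\le k}q_j^{-1}\Big)\sum_{j\le k}q_j\big(w^T(p_j-p_{j-1})\big)^2.$$

Now (10) follows from (9) and $N_k\succeq0$. ∎

Iterations will be counted with the potential of Byrd and Nocedal [4], in the manner of [13, 9]. For positive definite $X$ let $\Psi(X)=\operatorname{tr}X-\ln\det X-n\ge0$, and put

$$\Psi_k=\Psi(B_k/L),\qquad r_k=\frac{\|\hat g_k\|^2}{Lq_k},\qquad z_k=\frac{Lu_k}{\|\hat g_k\|^2},\qquad E_k=F_k-f^*+\Delta.$$

Since $\alpha_k=r_kz_k$, (7) gives

$$\Psi_{k+1}-\Psi_k=\frac{\|y_k\|^2}{L\,y_k^Ts_k}-r_k+\ln\frac{r_kz_k}{t_k}. \tag{13}$$

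By (2) and (3),

$$f(x_k)-f^*\le E_k\le f(x_k)-f^*+2\Delta,\qquad E_{k+1}\le E_k+\eta_k-c_1u_k. \tag{14}$$

**Lemma 3.2.** *Let $\theta>0$ and $\Lambda\ge1$. Suppose that $x_0,\dots,x_K$ are generated, that $E_k\ge\theta$ for $k\le K$, and that*

$$\frac{\|y_k\|^2}{L\,y_k^Ts_k}\le5+\frac{r_k}2,\qquad LE_k\le\Lambda\|\hat g_k\|^2\qquad(k<K).$$

*Then $K\le\Psi_0+C\Lambda\big(\ln(E_0/\theta)+S\big)$, where $S=\sum_{k<K}\ln(1+\eta_k/\theta)$.*

*Proof.* We may assume $K>\max\{\Psi_0,S\}$. Put $C_0=5-\ln(1-c_2)$ and $m_k=1+\eta_k/\theta$. Since $\ln r\le r/2$, (13) gives $\Psi_{k+1}-\Psi_k\le C_0+\ln z_k$. Summing,

$$\sum_{k<K}\ln(z_k/m_k)\ge-\Psi_0-C_0K-S\ge-(C_0+2)K.$$

By the inequality of the arithmetic and geometric means, $\sum_{k<K}z_k/m_k\ge Ke^{-C_0-2}$. On the other hand $u_k\ge z_kE_k/\Lambda$, so (14) gives

$$E_{k+1}\le E_k\Big(m_k-\frac{c_1z_k}{\Lambda}\Big)\le E_km_k\exp\Big(-\frac{c_1z_k}{\Lambda m_k}\Big).$$

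Thus $\ln(\theta/E_0)\le S-c_1Ke^{-C_0-2}/\Lambda$, which proves the claim. ∎

We next record what a breakdown implies. Write the trial points as $x+up$, with $u=\alpha q$, and let $\varphi(u)=f(x+up)-f(x)$. Suppose that Step 2 does not terminate. As $f$ is bounded below, $\alpha_{\rm hi}$ becomes finite, and $q\alpha_{\rm lo}$ and $q\alpha_{\rm hi}$ tend to a common limit $\bar u\ge0$.

The failures of (3) give $\varphi(\bar u)\ge\eta-2\Delta-c_1\bar u$. If $\bar u>0$, the failures of (4) give $\varphi'(\bar u)\le-c_2+\varepsilon\|p\|$. Moreover $\varphi(\bar u)\le\bar u\varphi'(\bar u)-\mu\|\bar up\|^2/2$, where $\mu=0$ if A3 is not assumed. So a breakdown implies

$$\eta-2\Delta+(c_2-c_1)\bar u\le\varepsilon\|\bar up\|-\frac\mu2\|\bar up\|^2. \tag{15}$$

Consider first the monotone search. Let

$$\nu=\varepsilon+\sqrt{L\Delta},\qquad c_0=\tfrac18\min\{c_2-c_1,\,1-c_2\}\le\tfrac1{16}.$$

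**Lemma 3.3.** *Let $\eta_k=0$, $\nu\|p_k\|\le c_0$ and $q_k\ge16\Delta$. Then Step 2 terminates. With $\sigma_k=L\|s_k\|\|p_k\|$ we have*

$$\|y_k\|^2\le3L\,y_k^Ts_k,\qquad t_ku_k\|p_k\|^2\le3\sigma_k^{3/2}/L. \tag{16}$$

*Under A3, also $\sigma_k\le4\kappa$.*

*Proof.* Put $\ell=L\|p\|^2$, so that $\Delta\ell\le c_0^2$. We have $\varphi(u)\le-(1-c_0)u+\ell u^2/2$. Hence (3) holds for every trial with $16\Delta\le u\le1/(2\ell)$.

The first trial is $u=q\ge16\Delta$, and $1/(4\ell)\ge16\Delta$. By induction, every trial has $u\ge16\Delta$, and every trial that violates (3) has $u>1/(2\ell)$. A breakdown would therefore give $\bar u\ge1/(2\ell)$. By (15),

$$7c_0\bar u\le2\Delta\le2c_0^2/\ell\le4c_0^2\bar u,$$

which is impossible.

For the accepted step, $8c_0\le t\le\ell u+2c_0$. Hence $\ell u\ge6c_0$, and so $\nu^2\le c_0Lu/6$. Further, $\bar y^Ts\le(t+2c_0)u\le\frac54tu$. By (8),

$$\|y\|^2\le2\|\bar y\|^2+8\varepsilon^2\le\tfrac52Ltu+\tfrac43c_0Lu\le3Ltu.$$

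By (3),

$$f(x_+)-f(x)-g^Ts\le2\Delta+(1+c_0)u\le2u. \tag{17}$$

So (8) gives $\|y\|\le2\sqrt{Lu}+2\varepsilon\le3\sqrt{Lu}$. Since $\sigma=\ell u$, we get $t\le\|y\|\|p\|\le3\sqrt\sigma$, and the second inequality in (16) follows. Under A3, (17) gives $\mu\|s\|^2\le4u$, whence $\sigma=L\|s\|^2/u\le4\kappa$. ∎

Let $\omega=\max\{\|B_0\|/L,\ L\|H_0\|\}\ge1$. For $H_0=I/L$ we have $\omega=1$ and $\Psi_0=0$, and the following bounds do not depend on $n$.

**Theorem 3.4.** *Let $\eta_k\equiv0$.*

*(a) Assume A3 and $\nu>0$. Let $K$ be an integer with $K>\Psi_0+C\kappa\ln(2+LE_0/\nu^2)$. Then Model algorithm generates an iterate $x_k$, $k\le K$, with*
$$\|g_k\|\le C\omega\kappa^{3/4}K\nu.$$

*(b) Assume that $\{x:f(x)\le f(x_0)+2\Delta\}$ has diameter at most $R$, where $0<R<\infty$. Let $\gamma\in(0,1)$, and let $K$ be an integer with $K>\Psi_0+C\gamma^{-1}\ln(2/\gamma)$. If*
$$\nu\le c_0LR\Big(\frac{\gamma}{8\omega K}\Big)^4,$$
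*then Model algorithm generates an iterate $x_k$, $k\le K$, with $\|g_k\|\le\gamma LR$.*

*Proof.* In case (a) put $\bar\sigma=4\kappa$ and $G=4\omega K\bar\sigma^{3/4}\nu/c_0$. In case (b) put $\bar\sigma=(8\omega K/\gamma)^4$ and $G=\gamma LR/2$. In both cases let

$$W=4\omega K\bar\sigma^{3/4}/G.$$

Then $\nu W\le c_0$, and hence $G\ge64\omega K\nu$. In case (b) we also have $LRW=\bar\sigma$.

It suffices to find an iterate with $k\le K$ and $\|\hat g_k\|<G$, since then $\|g_k\|\le2G$. Suppose there is none. We show by induction that each iteration $k<K$ is completed and satisfies (16) with $\sigma_k\le\bar\sigma$.

Assume this for the iterations before $k$, and let $Z=\sum_{j\le k}\hat g_j\hat g_j^T/q_j$. Since $B_k-\hat g_k\hat g_k^T/q_k\succeq0$, (7) gives

$$Z\preceq B_0+\sum_{j<k}\frac{y_jy_j^T}{y_j^Ts_j}.$$

Take traces after compressing to the range of $Z$, whose dimension is at most $k+1$. This yields

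$$G^2\sum_{j\le k}q_j^{-1}\le\operatorname{tr}Z\le(k+1)\omega L+3Lk\le4\omega LK.$$

In particular $q_k\ge G^2/(4\omega LK)\ge16\Delta$. By (10) and (16),

$$\|p_k\|^2\le\frac{4\omega LK}{G^2}\cdot\frac{3\omega K\bar\sigma^{3/2}}L\le W^2.$$

So Lemma 3.3 applies to iteration $k$. In case (a) it gives $\sigma_k\le\bar\sigma$. In case (b) the iterates lie in the level set by (14), so $\sigma_k\le LRW=\bar\sigma$. This completes the induction.

For $k\le K$ we now have $\|\hat g_k\|/2\le\|g_k\|\le2\|\hat g_k\|$, and hence $E_k\ge\|g_k\|^2/(2L)\ge\theta:=G^2/(8L)$.

In case (a), $\theta\ge\nu^2/L$ and $LE_k\le\kappa\|g_k\|^2/2+2\nu^2\le3\kappa\|\hat g_k\|^2$.

In case (b), $E_0\le LR^2=32\theta/\gamma^2$ and $LE_k\le LR\|g_k\|+2\nu^2\le5\|\hat g_k\|^2/\gamma$.

In both cases Lemma 3.2 contradicts the choice of $K$. ∎

The same estimates say something about the classical method with exact data.

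**Corollary 3.5.** *Assume A3, $\Delta=\varepsilon=0$ and $\eta_k\equiv0$. Then $\|H_k\|\|B_k\|\le C\omega^2\kappa^{5/2}(k+1)^2$ for every generated $H_k$.*

*Proof.* Lemma 3.3 applies to every iteration. By (7), $\|B_k\|\le\omega L+3Lk$. By (9), $\|N_k\|\le C\omega\kappa^{3/2}(k+1)/L$. The proof of Lemma 3.3 gives $\|V_k\|\le1+\|y_k\|\|p_k\|/t_k\le C\sqrt\kappa$ and $u_k\|p_k\|^2/t_k\le C\kappa/L$. Insert these bounds in (12). ∎

We turn to the nonmonotone search. Here no bound on $\|p_k\|$ is needed, and $d_k$ may even be an ascent direction for $f$. Put

$$\eta_*=2\Delta+40\kappa\varepsilon^2/\mu.$$

**Lemma 3.6.** *Assume A3 and $\hat g_k\ne0$.*

*(a) If a step $\alpha_k<1$ is accepted, then $\eta_k-2\Delta<2\varepsilon\|s_k\|+2L\|s_k\|^2$.*

*(b) If a step $\alpha_k>1$ is accepted, then $\|s_k\|\le2(\|\hat g_k\|+2\varepsilon)/\mu$. Here $\mu$ may be replaced by the modulus of $f$ on the segment $[x_k,x_{k+1}]$.*

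*(c) If $\eta_k>\eta_*$, then Step 2 terminates and*

$$\frac{\|y_k\|^2}{L\,y_k^Ts_k}\le5+\frac{36\kappa^2\varepsilon^2}{(1-c_2)\|\hat g_k\|^2}\,r_k. \tag{18}$$

*Proof.* (a) Condition (3) failed at a trial step $s'=u'p$ with $\|s'\|\le2\|s\|$. Thus

$$\eta-2\Delta-c_1u'<\varphi(u')\le-u'+\varepsilon\|s'\|+L\|s'\|^2/2.$$

(b) Condition (4) failed at a trial step $s'$ between $s/2$ and $s$. So $\hat g(x+s')^Ts'<0$, and

$$\mu\|s'\|^2\le(g(x+s')-g(x))^Ts'\le(\|\hat g\|+2\varepsilon)\|s'\|.$$

(c) The right side of (15) is at most $\varepsilon^2/(2\mu)$, so there is no breakdown.

If $\|s\|\ge4\varepsilon/\mu$, then $\|y-\bar y\|\le\mu\|s\|/2$. Hence $y^Ts\ge\bar y^Ts/2$ and $\|y\|\le\frac32\|\bar y\|$. By (8), the left side of (18) is at most $9/2$.

If $\|s\|<4\varepsilon/\mu$, then (a) shows that $\alpha\ge1$. Hence $y^Ts\ge(1-c_2)q$, while $\|y\|\le6\kappa\varepsilon$. The left side of (18) is then at most its last term. ∎

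The last term of (18) is a multiple of $r_k$. Above the noise level it is therefore absorbed by the term $-r_k$ in (13), even when $y_k$ consists almost entirely of error.

**Theorem 3.7.** *Assume A3. Let $\theta>0$ satisfy $\theta\ge C\kappa\eta_*$. Let $K$ be an integer such that $\eta_k>\eta_*$ for $k<K$ and*

$$K>\Psi_0+C\kappa\Big(\ln(1+E_0/\theta)+\sum_{k<K}\ln(1+\eta_k/\theta)\Big). \tag{19}$$

*Then Model algorithm generates an iterate $x_k$, $k\le K$, with $f(x_k)-f^*\le\theta$.*

*Proof.* Suppose not. Then each generated iterate with $k\le K$ has $\|g_k\|^2>2\mu\theta\ge80C\kappa^2\varepsilon^2$. So $\|\hat g_k\|\ge\|g_k\|/2>0$, and for large $C$ the coefficient of $r_k$ in (18) is at most $1/2$. By Lemma 3.6(c), all $K$ iterations are completed. Moreover,

$$\theta\le E_k\le2(f(x_k)-f^*)\le\|g_k\|^2/\mu\le4\|\hat g_k\|^2/\mu.$$

Lemma 3.2 with $\Lambda=4\kappa$ contradicts (19). ∎

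**Corollary 3.8.** *Assume A3 and $\eta_*>0$.*

*(a) If $\eta_k\equiv2\eta_*$, an iterate with $f(x_k)-f^*\le C\kappa\eta_*$ is generated within $1+2\Psi_0+C\kappa\ln(1+E_0/\eta_*)$ iterations.*

*(b) Let $\eta_k=\eta_0(k+1)^{-a}$ with $\eta_0>0$ and $a>1$. If $\eta_*$ is below a threshold that depends only on $a,\eta_0,c_1,c_2$ and on upper bounds for $\kappa,\Psi_0,E_0$, then an iterate with $f(x_k)-f^*\le C_a\kappa^a\eta_*$ is generated. The constant $C_a$ depends only on $a,c_1,c_2$.*

*Proof.* Let $C$ be the constant of Theorem 3.7. For (a) take $\theta=4C\kappa\eta_*$. The sum then contributes at most $K/2$ to the right side of (19).

For (b) let $X=(\eta_0/\eta_*)^{1/a}$, and let $K$ be the largest integer below $X$. The sum in (19) is at most $I_a(\eta_0/\theta)^{1/a}$, where $I_a=\int_0^\infty\ln(1+v^{-a})\,dv$. Take $\theta=(2C\max\{1,I_a\}\kappa)^a\eta_*$. The sum then contributes at most $X/2$. The other terms are $O(\ln X)$, so (19) holds for small $\eta_*$. ∎

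These accuracy levels do not depend on $H_0$. This suggests repeating the analysis near the solution in the metric of the Hessian, where the condition number is close to one. Let $\Phi_k=\Psi(B_k)$. The treatment of long steps in the next proof follows the superlinear convergence argument of [4].

**Lemma 3.9.** *For every $m\ge1$ there are $A_m\ge1$ and $\gamma_m\in(0,1/30]$, depending only on $m,c_1,c_2$ and with $\gamma_m\le\gamma_1$, such that the following holds. Assume A3, $f\in C^2$ and $\varepsilon>0$. Suppose that iteration $k$ is completed and that, for some $\rho>0$:*

*(i) $x_k$ and $x_{k+1}$ lie within distance $\rho$ of $x^*$, and $\|\nabla^2f-I\|\le\gamma_m$ within distance $5\rho$ of $x^*$;*

*(ii) $\|\hat g_k\|\ge\varepsilon/\gamma_m^2$;*

*(iii) $\eta_k\ge2\Delta$, and either $\alpha_k\ge1$ or $\|s_k\|\ge\varepsilon/\gamma_m$.*

*Then $\Phi_{k+1}\le\Phi_k+1$ and*

$$\|\hat g_{k+1}\|\,e^{A_m\Phi_{k+1}}\le e^{-m}\,\|\hat g_k\|\,e^{A_m\Phi_k}. \tag{20}$$

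*Proof.* Write $\gamma=\gamma_m$. Every requirement on $\gamma$ below is an upper bound in terms of $m,c_1,c_2$. In this proof let

$$r=\frac{\|\hat g\|^2}q,\qquad \xi=\frac q{\|\hat g\|\|d\|}\in(0,1],\qquad D=r-1-\ln r-2\ln\xi\ge0.$$

We have $\|d\|=\|\hat g\|/(r\xi)$ and $\alpha/t=r\xi^2\|s\|^2/(y^Ts)$. By (7),

$$\Phi_+-\Phi=\frac{\|y\|^2}{y^Ts}-r+\ln\frac\alpha t=\Big(\frac{\|y\|^2}{y^Ts}-1+\ln\frac{\|s\|^2}{y^Ts}\Big)-D. \tag{21}$$

*Short steps.* Let $\|s\|<\varepsilon/\gamma$. Then $\alpha\ge1$, $\|s\|\le\gamma\|\hat g\|$ and $\|y\|\le2\gamma\|\hat g\|$. From $\alpha q\le\|\hat g\|\|s\|$ we get $1\le\alpha\le\gamma r$. For small $\gamma$ it follows that $\|y\|^2/(y^Ts)\le r/2$ and $\alpha/t\le r$. Since $r\ge1/\gamma$,

$$\Phi_+-\Phi\le-r/2+\ln r\le-m-1.$$

Also $\|\hat g_+\|\le2\|\hat g\|$. So (20) holds for any $A_m\ge1$.

*Long steps.* Let $\|s\|\ge\varepsilon/\gamma$. Then $\|y-s\|\le3\gamma\|s\|$, and (21) gives

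$$\Phi_+-\Phi\le20\gamma-D. \tag{22}$$

We have $1/(r\xi)\le e^{D+1}$. By Lemma 3.6(b), $\|s\|\le\max\{\|d\|,3\|\hat g\|\}\le3e^D\|\hat g\|$. Hence

$$\|\hat g_+\|\le\|\hat g\|+2\|s\|\le e^{D+2}\|\hat g\|. \tag{23}$$

Next, $\|\hat g+d\|^2/\|\hat g\|^2=1-2/r+(r\xi)^{-2}$ tends to zero as $D\to0$. Given $\beta\in(0,1)$, choose $D_0>0$ such that $D\le D_0$ implies $\|\hat g+d\|\le\beta\|\hat g\|$.

Suppose that $D\le D_0$ and $\gamma\le\beta$. By (i) and (ii), $\|\hat g\|\le2\rho$, so $x+d$ lies within $5\rho$ of $x^*$. Then, with absolute implied constants,

$$\|\hat g(x+d)\|\le5\beta\|\hat g\|,\quad q=(1+O(\beta))\|\hat g\|^2,\quad f(x+d)-f(x)=-\big(\tfrac12+O(\beta)\big)q.$$

Recall that $c_1<1/2$ and $\eta\ge2\Delta$. We can therefore fix $\beta$ so small that the first trial $\alpha=1$ is accepted and $\|\hat g_+\|\le e^{-m-1}\|\hat g\|$.

Set $A_m=1+(m+3)/D_0$. Using (23) when $D>D_0$, we obtain $\|\hat g_+\|\le e^{A_mD-m-1}\|\hat g\|$ for every value of $D$. If $20A_m\gamma\le1$, this and (22) give both claims. ∎

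**Theorem 3.10.** *Assume A3 and $f\in C^2$. Fix $x_0$, $H_0$ and a summable sequence $\{\eta_k\}$ with $\eta_k\ge e^{-a(k+1)}$ for some $a>0$. Suppose that all measurements satisfy*

$$|F(x)-f(x)|\le\Delta,\qquad \|\nabla^2f(x^*)^{-1/2}(\hat g(x)-g(x))\|\le\varepsilon_*,$$

*and put $\tau=\Delta+\varepsilon_*^2$. There are $\tau_0>0$ and a function $K(\tau)=o(\ln(1/\tau))$, both independent of the realized errors, with the following property. If $0<\tau\le\tau_0$, Model algorithm generates an iterate $x_k$, $k\le K(\tau)$, with*

$$f(x_k)-f^*\le C\tau.$$

*The constant $C$ depends only on $c_1$ and $c_2$. The threshold $\tau_0$ and the function $K$ may also depend on $f$, $x_0$, $H_0$ and $\{\eta_k\}$.*

*Proof.* The algorithm is invariant under linear changes of variables when $H_0$ is transformed accordingly. So we may assume that $\nabla^2f(x^*)=I$, with $\mu$ and $L$ referring to the new variables. Then (2) holds with $\varepsilon=\sqrt\tau$, and $\Delta\le\varepsilon^2$.

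Call an iterate final if $\|\hat g_k\|<\varepsilon/\gamma_1^2$. Such an iterate has $\|g_k\|\le2\varepsilon/\gamma_1^2$. For small $\varepsilon$ it lies in a ball around $x^*$ on which $\nabla^2f\succeq I/2$, so

$$f(x_k)-f^*\le\|g_k\|^2\le4\tau/\gamma_1^4.$$

It remains to bound the index of the first final iterate.

Fix $m\ge1$. Below, $O(1)$ denotes bounds that may depend on $m$ and on the fixed data, but not on $\varepsilon$ or the errors. Let $T=\lfloor a^{-1}\ln(1/\varepsilon)\rfloor$. For $k<T$ we have $\eta_k\ge\varepsilon$. For small $\varepsilon$, Lemma 3.6 then shows that these iterations do not break down and that they satisfy (18) and condition (iii) of Lemma 3.9. Let $\bar k$ be the smaller of $T$ and the index of the first final iterate. We claim that

$$\bar k\le O(1)+\frac{1+A_1}m\ln\frac1\varepsilon. \tag{24}$$

*A fixed number of iterations keeps the matrices bounded.* For $k<\bar k$ we have $\|\hat g_k\|\ge\varepsilon$. The definition of $\Psi$ gives

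$$r_k\le\|B_k\|/L\le2(\Psi_k+1),\qquad \ln(L\|H_k\|)\le\Psi_k+1.$$

By Lemma 3.6(b), $z_k\le L\|s_k\|/\|\hat g_k\|\le\max\{L\|H_k\|,6\kappa\}$. So (13) and (18) give $\Psi_{k+1}\le O(1)(1+\Psi_k)$. Hence $\Psi_k$ and $\Phi_k$ are $O(1)$ whenever $k\le\bar k$ and $k=O(1)$.

*The iterates become local.* Choose $\rho$ such that $\|\nabla^2f-I\|\le\gamma_m$ within $5\rho$ of $x^*$. Put $\theta=\mu\rho^2/6$, and choose $k_1$ with $\sum_{k\ge k_1}\eta_k\le\theta$. If $\bar k\le k_1$, (24) holds. Otherwise apply Theorem 3.7 to the run starting at $x_{k_1}$. For small $\varepsilon$ it gives an index $k_2\ge k_1$ with $k_2=O(1)$ and $f(x_{k_2})-f^*\le\theta$.

We may again assume that $\bar k>k_2$. By (14), all later iterates satisfy $f(x_k)-f^*\le2\theta+2\Delta\le3\theta$. They therefore lie within $\rho$ of $x^*$.

*Contraction.* Let $k_3$ be the first $k\ge k_2$ such that $\|\hat g_k\|<\varepsilon/\gamma_m^2$ or $k=\bar k$. Lemma 3.9 applies for $k_2\le k<k_3$. Since $\Phi_k\ge0$, it gives

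$$k_3\le O(1)+m^{-1}\ln(1/\varepsilon),\qquad \Phi_{k_3}\le O(1)+k_3.$$

For $k_3\le k<\bar k$ the lemma applies with $1$ in place of $m$. Thus

$$\bar k\le k_3+1+A_1\Phi_{k_3}+2\ln(\gamma_1/\gamma_m).$$

These inequalities prove (24).

If $m>2a(1+A_1)$ and $\varepsilon$ is small, (24) gives $\bar k<T$, so $x_{\bar k}$ is final. Since $m$ can be taken arbitrarily large, $\bar k=o(\ln(1/\varepsilon))$ uniformly in the errors. ∎

The accuracy $\varepsilon_*^2$ is the order at which the error can cancel the gradient entirely. The decay $\eta_k=\eta_0(k+1)^{-1.1}$, used in the experiments of [10], is admissible in Corollary 3.8(b) and Theorem 3.10. The good iterate need not be recognized during the run. Returning the iterate with the smallest stored value $F_k$ loses at most $2\Delta$.

## 4 Comparison of the line search rules

We compare the two rules by an explicit example rather than by experiments. It shows that the logarithm in Theorem 3.4(a) and the order $k^2$ in Corollary 3.5 cannot be improved. No such claim is made for the powers of $\kappa$.

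**Theorem 4.1.** *There are $c>0$ and a positive definite $H_0\in\mathbb R^{3\times3}$, depending only on $c_1$ and $c_2$, with the following property. For every sufficiently large $K\equiv1\pmod4$ there are a function $f\in C^\infty(\mathbb R^3)$ with $\frac12I\preceq\nabla^2f\preceq2I$, a point $x_0$ with $f(x_0)-f^*\le1$, and a run of Model algorithm with $\eta_k\equiv0$ such that:*

*(a) all measurements are exact except $\hat g_K$, whose error is at most $\varepsilon_K$, where $0<\varepsilon_K\to0$ as $K\to\infty$;*

*(b) the method takes $K$ unit steps, after which no $\alpha>0$ satisfies (3);*

*(c) $\min_{k\le K}\|g_k\|\ge c\,\varepsilon_K\ln(1/\varepsilon_K)$ and $\|H_{K-1}\|\|B_{K-1}\|\ge cK^2$.*

*Proof.* We first prescribe the vectors $\hat g_k$. With $s_k=-H_k\hat g_k$ and (5), they determine the steps and the matrices. The function is constructed afterwards.

*A cycle of two steps.* Work in a plane in which $H_0=\operatorname{diag}(1,\lambda)$ and $\hat g_0=(1,0)$. For small $h\ne0$ put $t=1-h$ and $\hat g_1=(h,tw)$, with $w$ to be chosen. From (5) and (7),

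$$v:=-s_1=(h/t+\lambda w^2,\ \lambda w),\qquad q_1=h^2/t+\lambda w^2,\qquad \det H_1=\lambda/t.$$

Let $a=(\cos\phi,\sin\phi)$ and $b=(-\sin\phi,\cos\phi)$. Write $v_a,v_b$ and $g_a,g_b$ for the coordinates of $v$ and $\hat g_1$ in this basis. Choose $\hat g_2=(g_a-v_a)a$. Then $y_1=-v_aa-g_bb$ and

$$t_1=1+v_a(v_a-g_a)/q_1.$$

Suppose that $t_1>0$ and that $\phi$ solves

$$t\,t_1v_b=\lambda g_b. \tag{25}$$

Put $\lambda'=\lambda/(tt_1)$. The matrix $aa^T+\lambda'bb^T$ maps $y_1$ to $s_1$ and has the same determinant as $H_2$. Since $y_1^Ts_1>0$, these two properties determine a symmetric $2\times2$ matrix. Hence

$$H_2=aa^T+\lambda'bb^T,\qquad \hat g_2\parallel a.$$

Up to an orthogonal transformation and a scaling of the gradients, this is the initial configuration with $\lambda'$ in place of $\lambda$. We solve (25) in two regimes, with $h$ fixed, $\phi=\psi\zeta$ and $\zeta\downarrow0$.

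*Type 1.* Let $h>0$, $\lambda=1/\zeta$ and $w=h^2\zeta$. Both sides of (25) extend analytically to $\zeta=0$. There $t_1=1/t$, and the equation reads $h^2=th^2-h\psi$. The implicit function theorem gives a solution $\psi=-h^2+O(\zeta)$. For this solution,

$$v_a=h/t+O(\zeta^2),\qquad g_a=h+O(\zeta^2),\qquad q_1=h^2/t+h^4\zeta.$$

Thus $tt_1=1-th^3\zeta+O(\zeta^2)$, and

$$\lambda'=\lambda+th^3+O(\zeta).$$

*Type 2.* Let $h<0$, $\lambda=\zeta$ and $w=h^2$. After division by $\zeta$, (25) extends analytically to $\zeta=0$. There again $t_1=1/t$, and the equation reads $h^2-h\psi/t=th^2$. So there is a solution $\psi=th^2+O(\zeta)$. For this solution,

$$v_a=h/t+h^4\zeta+O(\zeta^2),\qquad g_a=h+t^2h^4\zeta+O(\zeta^2),\qquad q_1=h^2/t+h^4\zeta.$$

Thus $tt_1=1+(th^4+t^3|h|^3)\zeta+O(\zeta^2)$, and

$$1/\lambda'=1/\lambda+th^4+t^3|h|^3+O(\zeta).$$

Fix $|h|=h_0$ small, and then $\zeta_0\in(0,1)$ small. For $\zeta\le\zeta_0$, a cycle of type 1 increases $\lambda$ by at least $h_0^3/2$, and a cycle of type 2 increases $1/\lambda$ by at least $h_0^3/2$. The formulas above also show that both steps of either cycle satisfy

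$$\tfrac12h_0\|\hat g_k\|\le\|\hat g_{k+1}\|\le2h_0\|\hat g_k\|,\qquad \|s_k+\hat g_k\|\le2h_0\|\hat g_k\|. \tag{26}$$

*The sequence in $\mathbb R^3$.* Let $K=4J+1$, $H_0=\operatorname{diag}(1,1/\zeta_0,\zeta_0)$ and $\hat g_0=e_1$. Perform $J$ cycles of type 1 in the plane of $e_1$ and $e_2$. Then perform $J$ cycles of type 2 in the plane of the current gradient and $e_3$. In each cycle the eigenpair orthogonal to the plane is unchanged. So $H_{K-1}$ has eigenvalues

$$1,\qquad \lambda_+\ge Jh_0^3/2,\qquad \lambda_-\le2/(Jh_0^3),$$

and $\hat g_{K-1}$ is an eigenvector for the first one. This gives the second claim in (c).

In the corresponding orthonormal eigenbasis choose

$$\hat g_K=\beta\big(0,\ \sqrt{\lambda_-/\lambda_+},\ 1\big),\qquad \beta=h_0\|\hat g_{K-1}\|.$$

Then (26) holds for all $k<K$. By (5), $q_K=2\beta^2\lambda_-$, and the second coordinate of $H_K\hat g_K$ is $\beta\sqrt{\lambda_+\lambda_-}$. Therefore

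$$\frac1{\|p_K\|}\le2\beta\sqrt{\frac{\lambda_-}{\lambda_+}}\le\frac{4\|\hat g_K\|}{Jh_0^3}=:\varepsilon_K. \tag{27}$$

*The function.* Put $x_K=\hat g_K+p_K/\|p_K\|^2$ and $x_k=x_{k+1}-s_k$ for $k<K$. For large $K$ we have $\|x_K-\hat g_K\|\le\varepsilon_K\le\|\hat g_K\|/2$. Since $x_k-\hat g_k=x_{k+1}-(s_k+\hat g_k)$, backward induction with (26) gives

$$\|x_k-\hat g_k\|\le6h_0\|\hat g_k\|,\qquad \|x_{k+1}\|\le5h_0\|x_k\|\qquad(k<K).$$

Let $\chi$ be a fixed smooth function supported in the ball of radius $1/2$, with $\chi(0)=1$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k<K}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)(\hat g_k-x_k)^T(x-x_k).$$

For small $h_0$ the terms of the sum have disjoint supports, which avoid $0$ and $x_K$. Each term has a Hessian of norm $O(h_0)$, uniformly in $k$ and $K$. Thus $\frac12I\preceq\nabla^2f\preceq2I$, $f^*=0$ and $f(x_0)\le1$. Moreover $g_k=\hat g_k$ for $k<K$, and $g_K=x_K$. With (26) and (27), this proves (a).

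For $k<K$ we have

$$q_k=(1+O(h_0))\|\hat g_k\|^2,\quad f(x_{k+1})-f(x_k)=-\big(\tfrac12+O(h_0)\big)q_k,\quad |\hat g_{k+1}^Td_k|=O(h_0)\,q_k.$$

So, for small $h_0$, the first trial is accepted in each of these iterations. At $x_K$ we have $g_K^Tp_K=-1+1=0$. By convexity $f$ does not decrease along $d_K$, and (3) fails for all $\alpha>0$. This proves (b).

Finally, $\min_{k\le K}\|g_k\|\ge\|\hat g_K\|/2=Jh_0^3\varepsilon_K/8$. By (26), $\|\hat g_K\|\ge(h_0/2)^K$, so $\ln(1/\varepsilon_K)=O(J)$. This proves the first claim in (c). ∎

In this family $\kappa$, $\omega$, $\Psi_0$ and $E_0$ are bounded independently of $K$. Consider the class of problems with these bounds, exact function values and gradient errors at most $\varepsilon$. By Theorem 3.4(a), the monotone method always reaches a gradient of norm $O(\varepsilon\ln(1/\varepsilon))$ on this class. By Theorem 4.1, that order cannot be lowered. With $\eta_k=(k+1)^{-1.1}$ and no other change, Corollary 3.8(b) gives a gradient of norm $O(\varepsilon)$ on the whole class for all small $\varepsilon$.
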